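# An arcsine law on the stationarity boundary of a random coefficient autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether some statistic has the same distribution along the whole stationarity boundary of a Random Coefficient AutoRegression (RCAR). For positive coefficients and continuous symmetric errors, the number of observations above the initial value has this property. Started from zero, it follows the discrete arcsine law exactly, at every sample size and for every such error law, if and only if the logarithm of the coefficient is symmetric. When this logarithm is merely centred with finite variance, the arcsine law holds in the limit. The convergence is uniform over the error law, the initial value and the scale of the log-coefficient, which may be zero. No moment or tail condition is placed on the errors. For coefficients of either sign, a local version of the statistic is asymptotically uniform under stationarity, arcsine on the boundary and degenerate under explosiveness. We obtain tests which need no randomisation, and we find the smallest detectable distance from the boundary.

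**Keywords:** Random Coefficient AutoRegression, Arcsine Law, Strict Stationarity, Heavy Tails, Distribution-Free Inference.

**AMS subject classification:** Primary 62M10; secondary 60G50, 62G10.

## 1. Introduction

This paper studies the boundary between the stationary and the explosive regimes of the RCAR model

$$X_t=(\varphi+b_t)X_{t-1}+e_t,\qquad t\ge 1. \tag{1.1}$$

Write $A_t=\varphi+b_t$. The boundary consists of the models whose Lyapunov exponent $\gamma=E\ln|A_0|$ is zero. We ask whether some statistic has the same distribution at all of its points.

The question comes from Trapani (2021a; see also 2021b), who tests for strict stationarity in (1.1) without knowing whether $b_t$ vanishes or how heavy the tails of $e_t$ are. His diagnostic is

$$D_T=\frac1{T-p}\sum_{t=p+1}^T\frac{v_p}{v_p+X_t^2},\qquad v_p=\frac1p\sum_{t=1}^pX_t^2,$$

a smoothed count of the observations lying below a benchmark taken from the data. He remarks on the difficulty of finding a statistic with a single tractable limit law, and obtains a null distribution by adding artificial randomness.

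The difficulty lies in the variety of models on the boundary. Some are random walks, whose scaling limits depend on the tails of $e_t$ and may not exist. In others $\ln|X_t|$ is of order $t^{1/2}$. Between them lie the models in which the variance of $b_t$ shrinks with the sample size (see Nishi and Kurozumi, 2022). Existing pivotal statistics address parts of this range. Francq and Zakoïan (2012) and Guo, Li and Li (2019) studentise an estimated Lyapunov exponent in GARCH and double autoregressive models, where the coefficient is genuinely random. Campbell and Dufour (1995) and Hallin, van den Akker and Werker (2011) give sign and rank tests for a unit root.

Our answer is an arcsine law. For random walks it is due to Erdős and Kac (1947) and, in exact form, to Sparre Andersen (1954). The closest result for autoregressions is Theorem 3 of Alsmeyer, Bostan, Raschel and Simon (2021). If $\pi_n(\varphi)$ is the probability that an AR(1) sequence with coefficient $\varphi>0$ and continuous symmetric errors stays positive for $n$ steps, they prove that

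$$\sum_{i=0}^n\pi_{n-i}(\varphi)\,\pi_i(1/\varphi)=1. \tag{1.2}$$

Palmowski, Sariev and Savov (2023) obtain an identity of similar shape for exponential functionals of Lévy processes. Arcsine limits are known for certain fixed systems of random interval maps (Hata and Yano, 2023; Barrientos and Chavez, 2025). In continuous time, with both noises Gaussian, the boundary process is a monotone function of a Brownian motion, which is the mechanism behind the identity of Bougerol (1983). None of these results gives the law of an occupation time of (1.1) for general errors.

We make three contributions. First, we extend (1.2) to random coefficients and to the entire law of the number of positive observations. This identifies the RCAR models for which Sparre Andersen's law is exact. Second, we show that the arcsine law holds asymptotically on the rest of the boundary, uniformly over all continuous symmetric error laws, all initial values and all scales of $\ln|A_0|$. This is the main result. Third, we derive nonrandomised tests and study them away from the boundary.

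The proofs start from the fact that inverting the map $y\mapsto A_ty+e_t$ changes $\gamma$ into $-\gamma$. Random maps with the same law as their inverses were studied by Deroin, Kleptsyn, Navas and Parwani (2013). We observe that the classical splitting of the rank of a partial sum into a past and a future part (Wendel, 1960; Port, 1963) applies to such maps, although they do not commute. We then compare an arbitrary boundary model with one that is invariant under inversion. The comparison leaves the errors unchanged, so it needs no limit theorem for them.

Section 2 contains the assumptions and the main results, and Section 3 two extensions. Section 4 concludes. Technical lemmas and proofs are in Sections 5 and 6.

NOTATION. $C$ denotes an absolute constant, $I(\cdot)$ an indicator, and $\Rightarrow$ convergence in distribution. We set $q_k=4^{-k}\binom{2k}{k}$ and $V_n=(\sum_{k=1}^ne_k^2)^{1/2}$. The concentration function of $Y$ is $Q(Y;r)=\sup_yP(|Y-y|\le r)$. The arcsine law has distribution function $\frac2\pi\arcsin\sqrt y$ on $[0,1]$.

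## 2. The arcsine law

### 2.1 Classification and statistics

If $E\ln^+|e_0|<\infty$ and $-\infty\le\gamma<0$, then $X_t-\bar X_t\to0$ a.s., where

$$\bar X_t=\sum_{s=-\infty}^te_s\prod_{z=s+1}^tA_z \tag{2.1}$$

is strictly stationary and ergodic (Brandt, 1986). If $\gamma>0$ the process is explosive, and $\gamma=0$ is the boundary.

We use two statistics:

$$N_T=\sum_{t=1}^TI(X_t>X_0),\qquad R(p,h)=\frac1h\sum_{t=p+1}^{p+h}I\big(|X_t|>|X_p|\big).$$

The first depends only on the rank of the initial value. The second is an unsmoothed version of $1-D_T$. Its benchmark will be taken late in the sample, with $p$ much larger than $h$, whereas Trapani requires $p=O(\ln\ln T)$.

### 2.2 Assumptions

**Assumption 1.** (i) $\{b_t\}$ and $\{e_t\}$ are i.i.d. sequences, independent of each other; (ii) $e_0$ is symmetric with a continuous distribution function; (iii) $X_0$ is independent of $\{b_t,e_t,\,t\ge1\}$.

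No moments are required, and $b_0$ need not be symmetric. For the next assumption, fix a family $\mathcal C$ of laws with mean zero and variance one which is uniformly square integrable. Examples are a single such law, or all such laws with a given bound on a moment of order greater than two.

**Assumption 2.** $\ln|A_t|=\gamma+\sigma\xi_t$, where $\sigma\ge0$ and the $\xi_t$ are i.i.d. with a law in $\mathcal C$.

The AR(1) model is the case $\sigma=0$. The results on $N_T$, but not those on $R(p,h)$, also use the following.

**Assumption 3.** $A_0>0$ a.s.

### 2.3 Exact and limiting distributions

**Theorem 1.** *Let Assumptions 1 and 3 hold with $X_0=0$, and let $N_T'$ be the statistic $N_T$ for the model with coefficients $1/A_t$. Then, for every $T$ and $z$,*

$$\sum_{i=0}^TE\,z^{N_{T-i}}\;E\,z^{N'_i}=1+z+\dots+z^T. \tag{2.2}$$

*If $\ln A_0$ is symmetric about zero, then*

$$P(N_T=k)=q_k\,q_{T-k},\qquad 0\le k\le T. \tag{2.3}$$

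*Conversely, if the law of $N_2$ is the same for all error laws allowed by Assumption 1, then $\ln A_0$ is symmetric about zero.*

When $b_t=0$, the coefficient of $z^T$ in (2.2) gives (1.2). Formula (2.3) covers the stochastic unit root model of Granger and Swanson (1997) when its exponents are i.i.d. centred Gaussian, whatever their variance.

By the converse, the remaining boundary models can be distribution-free only in the limit. The next theorem shows that they are.

**Theorem 2.** *Under Assumptions 1–3 with $\gamma=0$,*

$$\lim_{T\to\infty}\ \sup\ \sup_{0\le y\le1}\left|P\left(\frac{N_T}{T}\le y\right)-\frac2\pi\arcsin\sqrt y\right|=0,$$

*where the first supremum is over all $\sigma\ge0$, all laws of $\xi_0$ in $\mathcal C$, all continuous symmetric laws of $e_0$ and all laws of $X_0$.*

Thus every feature of the model may change with $T$. The errors need not belong to a domain of attraction, or even have a logarithmic moment.

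We now allow the coefficient to change sign.

**Theorem 3.** *Let Assumption 1 hold and fix $m$. Let $h,p_1,\dots,p_m$ depend on $T$, with $h\to\infty$, $p_1/h\to\infty$ and $p_{j+1}\ge p_j+h$. Then $(R(p_1,h),\dots,R(p_m,h))$ converges in distribution to a vector of independent variables which are:*

*(i) uniform on $[0,1]$, if $-\infty\le\gamma<0$ and $E\ln^+|e_0|<\infty$;*

*(ii) arcsine distributed, if Assumption 2 holds with $\gamma=0$;*

*(iii) equal to one, if $0<\gamma<\infty$ and $E\ln^+|e_0|<\infty$.*

*In (ii), the model may vary arbitrarily with $T$ subject to these assumptions.*

#### 2.3.1 Deciding between the regimes

Let $\Psi_T=m^{-1}\sum_{j=1}^m(2R(p_j,h)-1)^2$. For $0<\alpha<1$, let $c_\alpha$ be the $(1-\alpha)$-quantile of the average of the squares of $m$ independent uniform variables on $[0,1]$.

**Corollary 1.** *(a) In the setting of Theorem 3, the test which rejects stationarity when $\Psi_T>c_\alpha$ has limiting rejection probability $\alpha$ in case (i) and one in case (iii). In case (ii) the limit is at least $1-\exp\{-2m(1/6-\delta)^2\}$, provided that $\delta=\{\ln(1/\alpha)/(2m)\}^{1/2}<1/6$.*

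*(b) Let $h\to\infty$, $m=\lfloor T/h\rfloor\to\infty$ and $p_j=(j-1)h$. Then $\Psi_T$ converges in probability to $1/3$, $1/2$ and $1$ in cases (i), (ii) and (iii) respectively.*

The test is a function of the data alone, and it involves no nuisance parameter.

## 3. Discussion and extensions

In this section the coefficient is positive and $X_0=0$. Put

$$\rho_T=\frac2\pi\arcsin\left|\frac{2N_T}{T}-1\right|.$$

By Theorem 2, $\rho_T$ is asymptotically uniform on $[0,1]$ along the boundary. One may therefore reject the boundary in favour of stationarity when $\rho_T\le\alpha$, or in favour of explosiveness when $\rho_T\ge1-\alpha$. Neither test has a tuning parameter.

### 3.1 The detectable distance from the boundary

**Theorem 4.** *Consider a sequence of models satisfying Assumptions 1–3, with $X_0=0$.*

*(i) Suppose that*

$$\frac{|\gamma|}{\sigma T^{-1/2}+T^{-1}}\to\infty \tag{3.1}$$

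*and that*

$$\ln\big(V_T/V_{\lceil\delta T\rceil}\big)=o_P(T|\gamma|)\quad\text{for every }\delta\in(0,1). \tag{3.2}$$

*Then $\rho_T\to0$ in probability if $\gamma<0$, and $\rho_T\to1$ in probability if $\gamma>0$.*

*(ii) Suppose that $\xi_0$ and $e_0$ are standard normal and that the ratio in (3.1) is bounded. Then no test of $(0,\sigma)$ against $(\gamma,\sigma)$ has both error probabilities tending to zero.*

For a fixed error law in the domain of attraction of a normal or stable law, the left side of (3.2) is $O_P(1)$. In that case (3.2) follows from (3.1), and the same test attains the rate $T^{-1}$ for an AR(1) model, the rate $T^{-1/2}$ for fixed $\sigma>0$, and the rates in between.

For other fixed error laws, the left side of (3.2) is $O_P(\ln T)$ if $E|e_0|^\nu<\infty$ for some $\nu>0$. It is $o_P(T)$ if $E\ln^+|e_0|<\infty$.

### 3.2 Dispensing with all moments

Without logarithmic moments, $\gamma$ may be undefined, and its sign need not determine stationarity. The signs of the observations still do.

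**Theorem 5.** *Let Assumptions 1 and 3 hold with $X_0=0$. If the Markov chain (1.1) has a stationary distribution, then $\rho_T\to0$ a.s. Otherwise $\limsup_T\rho_T=1$ a.s.*

## 4. Conclusions

The boundary models of (1.1) have no common scaling limit, yet they share the arcsine law. The law is exact under log-symmetry of the coefficient and holds uniformly in the limit otherwise. Hence pivotal inference on stationarity does not require randomisation.

Some matters are left open. The proofs use the symmetry of the errors throughout, and Theorem 2 comes without a rate. Theorem 4 concerns rates of detection and makes no claim of efficiency. We also do not show that the boundary is least favourable among models for which the ratio in (3.1) stays bounded. No simulations are reported.

## 5. Technical lemmas

In this section the coefficient is positive. Let $S_t=\sum_{k=1}^t\ln A_k$, $w_t=\exp(-S_t)$ and $Z_t=\sum_{k=1}^te_kw_k$, so that

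$$X_t=(X_0+Z_t)/w_t. \tag{5.1}$$

Given the $|e_k|$ and anything independent of the errors, the signs of the errors are independent and fair. By Chebyshev's inequality, for weights $v_k$ independent of the errors,

$$\sum_ke_kv_k=O_P\Big(\big(\textstyle\sum_ke_k^2v_k^2\big)^{1/2}\Big). \tag{5.2}$$

We also use optional skipping: terms selected from an i.i.d. sequence, by a rule which looks only at earlier terms, are again i.i.d. with the same law.

**Lemma 1.** *Let $g_1,g_2,\dots$ be i.i.d. increasing homeomorphisms of $\mathbb R$, and let $x$ satisfy $P(g_t\circ\dots\circ g_1(x)=x)=0$ for all $t\ge1$. Let $N_n$ count the $t\in\{1,\dots,n\}$ with $g_t\circ\dots\circ g_1(x)>x$, and define $N_n'$ in the same way from the maps $g_t^{-1}$. Then (2.2) holds. If $N_n$ and $N_n'$ have the same law for all $n$, then (2.3) holds.*

*Proof.* Put $y_0=x$ and $y_i=(g_i\circ\dots\circ g_1)^{-1}(x)$. The points $y_0,\dots,y_T$ are a.s. distinct, so their ranks $r_i=\#\{j:y_j<y_i\}$ form a permutation of $0,\dots,T$. Applying $g_j\circ\dots\circ g_1$ to the inequality $y_j<y_i$ shows that it is equivalent to

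$$g_j\circ\dots\circ g_{i+1}(x)>x\quad\text{if }j>i,\qquad\qquad g_{j+1}^{-1}\circ\dots\circ g_i^{-1}(x)>x\quad\text{if }j<i.$$

The first group of conditions involves only $g_{i+1},\dots,g_T$, and the second only $g_i,\dots,g_1$. Hence $r_i$ is the sum of independent copies of $N_{T-i}$ and $N_i'$. Taking expectations in $\sum_iz^{r_i}=1+z+\dots+z^T$ gives (2.2).

If the laws agree, (2.2) says that the square of the power series $\sum_ns^nEz^{N_n}$ is $\{(1-s)(1-sz)\}^{-1}$. Since $(1-s)^{-1/2}=\sum_kq_ks^k$, (2.3) follows. ∎

The next lemma rests on the inequality of Esseen (1968). For independent $Y_k$, with independent copies $Y_k'$, it states that

$$Q\Big(\sum_kY_k;r\Big)\le C\Big(\sum_kE\min\{1,(Y_k-Y_k')^2/r^2\}\Big)^{-1/2}. \tag{5.3}$$

**Lemma 2.** *(i) For independent fair signs $\varepsilon_k$,*
$$Q\Big(\sum a_k\varepsilon_k;r\Big)\le C\Big(\sum\min\{1,a_k^2/r^2\}\Big)^{-1/2}.$$

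*(ii) For i.i.d. $\zeta_k$ and $\sum a_k^2=1$,*
$$Q\Big(\sum a_k\zeta_k;r\Big)\le C\big\{\sqrt r+Q(\zeta_1;\sqrt r)\big\}.$$

*Proof.* Part (i) is a special case of (5.3). In (ii) we may assume $Q(\zeta_1;\sqrt r)\le1/2$. If some $|a_k|\ge\sqrt r$, conditioning on the other terms gives the bound $Q(\zeta_1;\sqrt r)$. Otherwise the $k$th summand in (5.3) is at least $(a_k^2/r)P(|\zeta_k-\zeta_k'|>\sqrt r)\ge a_k^2/(2r)$. ∎

We now set up the comparison behind Theorem 2. Take a sequence of models satisfying Assumptions 1–3, with $\gamma=0$, $\sigma>0$ and nonrandom $X_0=x$. Put $c=\sigma\sqrt T$. Dependence on $T$ is suppressed.

Uniform square integrability gives Lindeberg's condition, so the normalised partial sum process of the $\xi_k$ converges weakly to Brownian motion (Prokhorov, 1956). By Skorokhod's representation we may assume that there is a Brownian motion $B$, with $(S,B)$ independent of the errors, such that

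$$\max_{k\le T}|S_k/c-B(k/T)|=o_P(1). \tag{5.4}$$

Let $\ln A_t'$ and $\ln A_t''$ be the increments of $cB$ over the first and second halves of $[(t-1)/T,t/T]$. The maps

$$g_t(y)=A_t''(A_t'y+e_t)$$

have the same law as their inverses, because $(1/A_t'',-e_t,1/A_t')$ has the law of $(A_t',e_t,A_t'')$. By Lemma 1, the count $N_T^\circ$ for the chain $X_t^\circ=g_t(X^\circ_{t-1})$, $X_0^\circ=x$, satisfies (2.3) for every $x$.

Let $w_k^\circ=\exp\{-cB((k-\frac12)/T)\}$. The events $X_t>x$ and $X_t^\circ>x$ are, respectively, $G_t>0$ and $G_t^\circ>0$, where

$$G_t=x+\sum_{k=1}^te_kw_k-xw_t,\qquad G_t^\circ=x+\sum_{k=1}^te_kw_k^\circ-x\exp\{-cB(t/T)\}.$$

We compare them first for bounded $c$.

**Lemma 3.** *If $c\to c_\infty\in[0,\infty)$, $0<u\le1$ and $t=\lceil Tu\rceil$, then $P(G_tG_t^\circ>0)\to1$.*

*Proof.* Let $f=\{\exp(-c_\infty B)-1\}/c_\infty$, read as $-B$ if $c_\infty=0$. By (5.4), both $(w_k-1)/c$ and $(w_k^\circ-1)/c$ equal $f(k/T)+o_P(1)$, uniformly in $k$.

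Let $\theta_1,\dots,\theta_t$ be i.i.d. uniform on $[0,u]$ and independent of everything else. Their order statistics satisfy $\max_k|\theta_{(k)}-k/T|=o_P(1)$. By (5.2), both $G_t$ and $G_t^\circ$ therefore equal $H+o_P(c(|x|+V_t))$, where

$$H=\sum_{k=1}^te_k-cxf(u)+c\sum_{k=1}^te_kf(\theta_{(k)}).$$

It suffices to prove that

$$\lim_{\eta\downarrow0}\limsup_TP\big(|H|\le\eta c(|x|+V_t)\big)=0. \tag{5.5}$$

Since the errors are exchangeable, we may replace $\theta_{(k)}$ by $\theta_k$ in (5.5). Put $J=\sum_ke_kf(\theta_k)/V_t$ and fix $M\ge1$.

On $\{|x|\le MV_t\}$, the event in (5.5) requires $J$ to lie within $\eta(M+1)$ of a function of $B$ and the errors. Given $B$, the law of $f(\theta_1)$ is a.s. continuous, because $P(B(\theta_1)=B(\theta_2))=0$. Apply Lemma 2(ii) conditionally on $B$ and the errors. By dominated convergence, this part of the probability tends to zero with $\eta$, uniformly in $T$.

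On $\{|x|>MV_t\}$, the event in (5.5) requires $f(u)$ to lie within $2\eta+|J|/M$ of $\sum_ke_k/(cx)$, which is independent of $f(u)$. This part of the probability is at most

$$Q\big(f(u);2\eta+M^{-1/2}\big)+P(|J|>M^{1/2}).$$

The law of $f(u)$ is continuous, and $J=O_P(1)$ by (5.2). Letting $\eta\downarrow0$ and then $M\to\infty$ proves (5.5). ∎

When $c\to\infty$, the signs of $G_t$ and $G_t^\circ$ need not agree, and we compare only their laws. The first step rules out cancellation in a weighted sum of errors. It is stated in a form which also serves for Theorem 4.

**Lemma 4.** *Let $c\to\infty$, and let $Y(u)=\mu u+\varsigma B(u)$ with fixed $(\mu,\varsigma)\ne(0,0)$. Suppose that $(L_1,\dots,L_T,B)$ is independent of the errors and that $\max_k|L_k/c-Y(k/T)|=o_P(1)$. Fix $0\le u<v\le1$ and put*

$$U=\sum e_k\exp(-L_k),\qquad W^2=\sum e_k^2\exp(-2L_k),$$

*with sums over $\lceil Tu\rceil<k\le\lceil Tv\rceil$. Then $\ln|U|=\ln W+o_P(c)$, for any sequence of continuous symmetric error laws.*

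*Proof.* The upper bound is (5.2). For the lower bound, fix $\epsilon>0$ and an integer $K\ge2$. Put

$$a_k=|e_k|\exp(-L_k),\qquad r=W\exp(-\epsilon c),\qquad\Sigma=\sum\min\{1,a_k^2/r^2\}.$$

Let $a_{(1)}\ge a_{(2)}$ be the two largest $a_k$. By Lemma 2(i), $P(|U|\le r,\ \Sigma>K)\le CK^{-1/2}$.

Suppose now that $\Sigma\le K$. Call $k$ *large* if $a_k\ge r$. There are at most $K$ large indices, and the other indices contribute at most $Kr^2$ to $W^2$. So $W^2\le Ka_{(1)}^2+Kr^2$, and for all sufficiently large $T$

$$a_{(1)}\ge W/\sqrt{2K}>4r.$$

If also $a_{(2)}\le a_{(1)}/(2K)$, the large terms of $U$ have a sum of modulus at least $a_{(1)}/2$. By Chebyshev's inequality, the sum of the other terms exceeds $a_{(1)}/4$ in modulus with conditional probability at most $32K^2\exp(-2\epsilon c)\to0$. Outside that event, $|U|>r$.

It remains to show that the event $\mathcal E=\{\Sigma\le K,\ a_{(2)}>a_{(1)}/(2K)\}$ has probability tending to zero. Split the range of summation into $M$ windows of asymptotically equal length. Let $\mathcal O$ be the event that $L_k$ oscillates by at most $\epsilon c/2$ in each window. By continuity of $Y$, $\liminf_TP(\mathcal O)\to1$ as $M\to\infty$.

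On $\mathcal E$ we have $a_{(2)}\ge r\exp(\epsilon c/2)$ for large $T$. Let $i$ be the index of $a_{(1)}$ or of $a_{(2)}$. On $\mathcal E\cap\mathcal O$, every $k$ in the window of $i$ with $|e_k|\ge|e_i|$ is large. Hence $|e_i|$ is among the $K$ largest absolute errors in its window.

Label the $KM$ candidate indices by window and rank, and let $i,j$ be the indices with two given distinct labels. The pair $(i,j)$, the pair $(|e_i|,|e_j|)$ and $(L,B)$ are mutually independent. Moreover $(i/T,j/T)\Rightarrow(\theta,\theta')$, a pair of independent uniform variables on the limiting windows. Thus $(L_i-L_j)/c$ is independent of $\ln|e_i/e_j|$ and converges in law to $Y(\theta)-Y(\theta')$, which has a continuous distribution. Consequently

$$P\big(|\ln(a_i/a_j)|\le\ln(2K)\big)\le Q\left(\frac{L_i-L_j}{c};\frac{\ln(2K)}{c}\right)\to0.$$

A union bound over pairs of labels gives $P(\mathcal E\cap\mathcal O)\to0$, and letting $M\to\infty$ gives $P(\mathcal E)\to0$. Thus $\limsup_TP(|U|\le r)\le CK^{-1/2}$ for every $K$. ∎

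Call a sequence of random variables $Y_T$ *diffuse* if $Q(Y_T;r_T)\to0$ whenever $r_T=o(c)$. Adding an independent variable preserves this property.

**Lemma 5.** *Let $c\to\infty$, $0\le u<v\le1$, $s=\lceil Tu\rceil$ and $t=\lceil Tv\rceil$. Put $\Lambda=\frac12\ln\sum_{k=s+1}^t(e_kw_k^\circ)^2$. Then $\Lambda+cB(s/T)$ and $\Lambda+cB(t/T)$ are diffuse.*

*Proof.* The two variables have the same law, by time reversal. By stationarity of increments we may take $s=0$ and $t/T\to v-u$.

Fix $M\ge2$ and put $d=\lfloor t/M\rfloor$. Define $\Lambda_l$ like $\Lambda$, but with the sum over $(l-1)d<k\le ld$. Define $\Lambda^*$ with the sum over $d<k\le t$. The variable $\Lambda^*+cB(d/T)$ is independent of $B(d/T)$, whose variance is bounded away from zero. So $\Lambda^*$ is diffuse. Also $|\Lambda-\Lambda^*|\le1$ unless

$$\Lambda_1>\max_{2\le l\le M}\Lambda_l. \tag{5.6}$$

The variables $\lambda_l=\Lambda_l+cB((l-1)d/T)$, $l\ge1$, are i.i.d., each being a function of the errors and Brownian increments in its own group. Select those $l\ge2$ for which $B((l-1)d/T)\le0$. Then $\Lambda_1=\lambda_1$, and $\Lambda_l\ge\lambda_l$ for selected $l$.

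By optional skipping, $\lambda_1$ exceeds the first $K$ selected $\lambda_l$ with probability at most $1/(K+1)$. By Brownian scaling, (5.6) therefore has probability at most

$$\frac1{K+1}+P\big(\#\{1\le l<M:B(l)\le0\}<K\big).$$

This bound does not depend on $T$. Let $M\to\infty$ and then $K\to\infty$. ∎

**Lemma 6.** *If $c\to\infty$, $0<u_1<\dots<u_m\le1$ and $t_j=\lceil Tu_j\rceil$, then*

$$P(G_{t_j}>0\text{ for all }j)-P(G^\circ_{t_j}>0\text{ for all }j)\to0.$$

*Proof.* Put $t_0=0$. Let $U_j$ and $U_j^\circ$ be the sums of $e_kw_k$ and of $e_kw_k^\circ$ over $t_{j-1}<k\le t_j$, and let $\Lambda_j$ now denote the variable $\Lambda$ of Lemma 5 for this range. Then

$$G_{t_j}=x+U_1+\dots+U_j-xw_{t_j},\qquad G^\circ_{t_j}=x+U_1^\circ+\dots+U_j^\circ-x\exp\{-cB(t_j/T)\}. \tag{5.7}$$

Reversing the signs of all errors in one range preserves their joint law. We may therefore replace $U_j$ by $\varepsilon_j|U_j|$ and $U_j^\circ$ by $\varepsilon_j|U_j^\circ|$, with the same new independent fair signs $\varepsilon_j$. This changes neither probability in the statement.

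Corresponding terms of the two sums in (5.7) now have the same sign. By Lemma 4 and (5.4), the logarithms of their moduli are, up to $o_P(c)$ in both sums,

$$\ln|x|,\quad\Lambda_1,\ \dots,\ \Lambda_j,\quad\ln|x|-cB(t_j/T).$$

The first and last entries are omitted when $x=0$. The difference of any two entries is diffuse:

- The difference between $\Lambda_i$ and an earlier entry is $\Lambda_i+cB(t_{i-1}/T)$ plus an independent variable, so Lemma 5 applies.
- The difference between $\Lambda_j$ and the last entry is $\Lambda_j+cB(t_j/T)$ plus a constant, so Lemma 5 applies again.
- The difference between any other entry and the last one has the independent summand $c\{B(t_j/T)-B(t_{j-1}/T)\}$.

Hence, with probability tending to one, a single term exceeds in modulus all the others combined, and it has the same position in both sums. The two sums then have the same sign. ∎

The last lemma says that, late in the sample, the process is unlikely to change sign over a relatively short period.

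**Lemma 7.** *Along any sequence of models satisfying Assumptions 1–3 with $\gamma=0$, and any integers $k\ge1$ with $p/k\to\infty$, we have $P(X_pX_{p+k}<0)\to0$.*

*Proof.* For $l\ge0$, define the i.i.d. pairs

$$U_l=\sum_{i=1}^k\frac{e_{p-lk+i}}{A_{p-lk+1}\cdots A_{p-lk+i}},\qquad\Delta_l=k^{-1/2}\sum_{i=1}^k\xi_{p-lk+i}.$$

Let $\Gamma_l=\Delta_1+\dots+\Delta_l$ and $n=\lfloor p/k\rfloor$. Iterating (1.1) shows that $X_{p+k}$ has the sign of $X_p+U_0$, and that

$$X_p=\sum_{l=1}^n\exp(\sigma\sqrt k\,\Gamma_l)U_l+\exp(\sigma\sqrt k\,\Gamma_n)X_{p-nk}.$$

A change of sign requires $|X_p|\le|U_0|$. Given the $\xi_t$, the $|U_l|$ and $X_{p-nk}$, the signs of $U_1,\dots,U_n$ are independent and fair. By Lemma 2(i), the conditional probability that $|X_p|\le|U_0|$ is at most $CJ^{-1/2}$, where

$$J=\#\{1\le l\le n:\Gamma_l\ge0,\ |U_l|\ge|U_0|\}.$$

It remains to show that $J\to\infty$ in probability. Fix $K$ and select those $l$ for which $\Gamma_{l-1}\ge K$. By the invariance principle, the selected fraction of $\{1,\dots,n\}$ converges in law to $\int_0^1I(B(u)>0)\,du$, which is a.s. positive. So the first $K$ selected indices are at most $n$, with probability tending to one.

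By optional skipping, the pairs at these $K$ indices are i.i.d. and independent of $U_0$. By Chebyshev's inequality they all have $\Delta_l\ge-K$, and hence $\Gamma_l\ge0$, with probability at least $1-1/K$. The number of them with $|U_l|\ge|U_0|$ is uniform on $\{0,\dots,K\}$. Therefore

$$\limsup P(J<\sqrt K)\le\frac{\sqrt K+1}{K+1}+\frac1K,$$

and $K$ is arbitrary. ∎

## 6. Proofs

**Proof of Theorem 1.** Apply Lemma 1 with $g_t(y)=A_ty+e_t$ and $x=0$. Ties have probability zero because $e_t$ has a continuous law.

The inverse maps generate the chain $Y_t=(Y_{t-1}-e_t)/A_t$ with $Y_0=0$. The process $Y_t'=A_tY_t$ has the same signs, and it satisfies $Y_1'=-e_1$ and $Y_t'=Y'_{t-1}/A_{t-1}-e_t$. By Assumption 1, it has the law of the model with reciprocal coefficients. This proves (2.2). If $\ln A_0$ is symmetric, the two models have the same law, and (2.3) follows.

For the converse, note that $P(N_2=2)=\frac14+\frac14P(A_2|e_1|>|e_2|)$. Let $\ln|e_0|$ be exponential with rate $\lambda$. Then $\ln|e_2/e_1|$ has a Laplace law, and

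$$P(A_2|e_1|>|e_2|)-\frac12=\frac\lambda2\int_0^\infty\exp(-\lambda y)\big\{P(\ln A_0>y)-P(\ln A_0<-y)\big\}\,dy.$$

The right side tends to zero as $\lambda\downarrow0$. If it does not depend on $\lambda$, it vanishes identically. Uniqueness of Laplace transforms then shows that $\ln A_0$ is symmetric. ∎

**Proof of Theorem 2.** By conditioning, it is enough to consider nonrandom initial values. Since the limit law is continuous, it suffices to show that every sequence of models has a subsequence along which $N_T/T$ converges to it.

If $\sigma=0$ along a subsequence, then $X_t-X_0$ is a random walk and (2.3) holds. By Stirling's formula, (2.3) implies the arcsine limit.

Otherwise, pass to a subsequence with $c>0$ and $c\to c_\infty\in[0,\infty]$. For each $m$,

$$E(N_T/T)^m=\int_{(0,1]^m}P\big(G_{\lceil Tu_j\rceil}>0\text{ for all }j\big)\,du_1\cdots du_m,$$

and the same formula holds for $N_T^\circ$ and $G^\circ$. For distinct $u_1,\dots,u_m$, the difference of the integrands tends to zero. This follows from Lemma 3 if $c_\infty<\infty$, and from Lemma 6 if $c_\infty=\infty$.

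By dominated convergence, $E(N_T/T)^m-E(N_T^\circ/T)^m\to0$. Since $N_T^\circ$ satisfies (2.3), the method of moments completes the proof. ∎

**Proof of Theorem 3.** (i) The distribution function $F$ of $|\bar X_0|$ is continuous, because $\bar X_0=A_0\bar X_{-1}+e_0$. By stationarity and the ergodic theorem, the empirical distribution function of $|\bar X_{p_j+1}|,\dots,|\bar X_{p_j+h}|$ converges uniformly to $F$ in probability. Since $X_t-\bar X_t\to0$ a.s.,

$$R(p_j,h)=1-F(|\bar X_{p_j}|)+o_P(1).$$

The leading terms are uniform on $[0,1]$. Keeping only the last $h$ terms of (2.1) changes each $\bar X_{p_j}$ by $o_P(1)$ and makes these variables independent.

For (ii) and (iii), multiply $X_t$ and $e_t$ by $\prod_{s=1}^t\operatorname{sgn}A_s$. This leaves $|X_t|$ unchanged and gives a model with coefficients $|A_t|$. By symmetry, the new errors have the original law and are independent of the coefficients and of $X_0$. So we may assume $A_0>0$.

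(ii) Let $\tilde R_j=h^{-1}\sum_{k=1}^hI\big(\operatorname{sgn}(X_{p_j})X_{p_j+k}>|X_{p_j}|\big)$. Given the past up to time $p_j$, this is $N_h/h$ for a model started at $|X_{p_j}|$. By Theorem 2, its conditional law tends to the arcsine law, uniformly in the past.

The variables $\tilde R_1,\dots,\tilde R_{j-1}$ are functions of that past, so the $\tilde R_j$ are asymptotically independent. Finally, by Lemma 7,

$$E|R(p_j,h)-\tilde R_j|\le\max_{1\le k\le h}P(X_{p_j}X_{p_j+k}<0)\to0.$$

(iii) Here $Z_t$ converges a.s. The limit of $X_0+Z_t$ is a.s. nonzero, as one sees by conditioning on everything except $e_1$. By (5.1),

$$\sup_{k\ge1}\Big|\ln|X_{p+k}/X_p|-(S_{p+k}-S_p)\Big|\to0\quad\text{a.s. as }p\to\infty.$$

Hence $E\{1-R(p_j,h)\}\le o(1)+h^{-1}\sum_{k=1}^hP(S_k\le1)\to0$. ∎

**Proof of Corollary 1.** Under the three limit laws, $(2R-1)^2$ takes values in $[0,1]$ and has means $1/3$, $1/2$ and $1$. Part (a) follows from Theorem 3 and two applications of Hoeffding's inequality. The first gives $c_\alpha\le1/3+\delta$, and the second gives the bound in case (ii).

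For (b), apply Theorem 3 with two windows to arbitrary sequences of indices $\sqrt m\le i<j\le m$. Uniformly over such indices, the means of the summands of $\Psi_T$ converge to the stated limit and their covariances tend to zero. The remaining summands are negligible, and Chebyshev's inequality concludes. ∎

**Proof of Theorem 4.** (i) We have $2N_T-T=\sum_{t\le T}\operatorname{sgn}Z_t$. For $i<j$, the signs of $Z_i$ and $Z_j-Z_i$ are independent and fair given their moduli. Hence

$$E(\operatorname{sgn}Z_i\operatorname{sgn}Z_j)=P(|Z_i|>|Z_j-Z_i|). \tag{6.1}$$

Put $c=T|\gamma|$ and $\kappa=\operatorname{sgn}\gamma$. By (3.1) and Kolmogorov's inequality, $c\to\infty$ and $\max_k|S_k/c-\kappa k/T|=o_P(1)$. By (3.2) and exchangeability, $\frac12\ln\sum e_k^2=\ln V_T+o_P(c)$ whenever the sum runs over a given set of at least $\delta T$ indices in $\{1,\dots,T\}$.

Fix $0\le u<v\le1$. Bound the sum of $e_k^2w_k^2$ over $\lceil Tu\rceil<k\le\lceil Tv\rceil$ from above by using the largest weight. Bound it from below by keeping $\lceil\delta T\rceil$ indices at the end where $-\kappa k$ is largest, and let $\delta\downarrow0$. Together with Lemma 4, for $Y(u)=\kappa u$, this gives

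$$\ln|Z_{\lceil Tv\rceil}-Z_{\lceil Tu\rceil}|=\ln V_T+c\max(-\kappa u,-\kappa v)+o_P(c).$$

Now let $0<u<v\le1$, $i=\lceil Tu\rceil$ and $j=\lceil Tv\rceil$. Then $c^{-1}\ln(|Z_i|/|Z_j-Z_i|)$ converges in probability to $u>0$ if $\kappa=1$, and to $u-v<0$ if $\kappa=-1$. By (6.1) and dominated convergence, $E(2N_T/T-1)^2$ tends to one and to zero respectively.

(ii) It suffices to bound the Kullback–Leibler divergence of the boundary law of the sample from the alternative law. Revealing further variables can only increase this divergence.

If $\sigma\sqrt T\ge1$, reveal all coefficients and errors. The divergence is then $T\gamma^2/(2\sigma^2)=O(1)$.

If $\sigma\sqrt T<1$, then $\gamma=O(1/T)$. Reveal the $\xi_t$, so that $X_t$ is conditionally normal with mean $\exp(\gamma+\sigma\xi_t)X_{t-1}$ and variance one. With expectations taken on the boundary, the divergence is

$$\frac{(\exp\gamma-1)^2}{2}\sum_{t=1}^TE\big\{\exp(2\sigma\xi_t)X_{t-1}^2\big\}\le\frac{(\exp\gamma-1)^2}{2}\,T^2\exp(2\sigma^2T)=O(1).\qquad∎$$

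**Proof of Theorem 5.** A series $\sum a_k\varepsilon_k$ with independent fair signs converges a.s. if $\sum a_k^2<\infty$. Otherwise its partial sums are a.s. unbounded in both directions, by Lemma 2(i), symmetry and the zero–one law. We apply this conditionally to

$$\sum_ke_k/w_{k-1}\qquad\text{and}\qquad\sum_ke_kw_k.$$

For each series, square summability of the terms is a tail event, and so has probability zero or one.

*Suppose that the terms of the first series are square summable.* Then (2.1) converges a.s. and defines a stationary ergodic solution with a continuous symmetric law. Since $e_k/w_{k-1}\to0$ and the errors are independent of the coefficients, the Borel–Cantelli lemma gives $1/w_t\to0$ a.s. Therefore $X_t-\bar X_t=-\bar X_0/w_t\to0$, and the ergodic theorem gives $N_T/T\to1/2$ a.s.

*Suppose that they are not.* For any independent initial value, $X_n$ has the law of $X_0/w_n+\sum_{k\le n}e_k/w_{k-1}$. By Lemma 2(i), $|X_n|\to\infty$ in probability, so there is no stationary distribution. We must show that $\limsup_T\rho_T=1$ a.s. If $Z_t$ converges a.s., its limit is a.s. nonzero and $\rho_T\to1$. So assume that $Z_t$ is unbounded in both directions.

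Let $\pi_n=P(N_n=n)$ and $\pi_n'=P(N_n'=n)$. The signs of the reciprocal model have the same law as those of the partial sums of the first series, so $\pi_n'\to0$. By (2.2), $\sum_{i=0}^n\pi_i\pi'_{n-i}=1$ for all $n$. By dominated convergence, this forces $\sum_n\pi_n=\infty$.

Put $t_0=0$. Given $t_i$, let $X^{(i)}$ solve (1.1) from the value zero at time $t_i$. Let $t_{i+1}$ be the first later time at which $X^{(i)}$ has the sign opposite to that of $e_{t_i+1}$. The durations $\tau_i=t_{i+1}-t_i$ are finite and i.i.d. They have infinite mean, because $P(\tau_i>n)=2\pi_n$ for $n\ge1$.

Kesten (1971) shows that positive i.i.d. variables with infinite mean satisfy $\limsup_i\tau_i/(\tau_0+\dots+\tau_{i-1})=\infty$ a.s. Thus, for each $K$, the events $\{\tau_i>Kt_i\}$ occur infinitely often. Given the past up to $t_i$, $i\ge1$, the event

$$\mathcal E_i=\{\tau_i>Kt_i,\ e_{t_i+1}X_{t_i}>0\}$$

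has half the conditional probability of $\{\tau_i>Kt_i\}$, by symmetry. Both events are determined at time $t_{i+1}$. Lévy's conditional Borel–Cantelli lemma, used in both directions, shows that $\mathcal E_i$ occurs infinitely often a.s.

On $\mathcal E_i$, the process $X_t=X_t^{(i)}+(w_{t_i}/w_t)X_{t_i}$ keeps one sign for $t_i\le t<t_{i+1}$. Hence $|2N_T/T-1|\ge(K-1)/(K+1)$ at $T=t_{i+1}-1$. Since $K$ is arbitrary, the proof is complete. ∎

## References

Alsmeyer, G., A. Bostan, K. Raschel and T. Simon (2021). Persistence for a class of order-one autoregressive processes and Mallows–Riordan polynomials. arXiv:2112.03016.

Barrientos, P. G. and R. R. Chavez (2025). Historical behavior of skew products and arcsine laws. arXiv:2501.00266.

Bougerol, P. (1983). Exemples de théorèmes locaux sur les groupes résolubles. *Ann. Inst. H. Poincaré B* 19, 369–391.

Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Adv. Appl. Probab.* 18, 211–220.

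Campbell, B. and J.-M. Dufour (1995). Exact nonparametric orthogonality and random walk tests. *Rev. Econ. Stat.* 77, 1–16.

Deroin, B., V. Kleptsyn, A. Navas and K. Parwani (2013). Symmetric random walks on Homeo⁺(R). *Ann. Probab.* 41, 2066–2089.

Erdős, P. and M. Kac (1947). On the number of positive sums of independent random variables. *Bull. Amer. Math. Soc.* 53, 1011–1020.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 290–308.

Francq, C. and J.-M. Zakoïan (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. *Econometrica* 80, 821–861.

Granger, C. W. J. and N. R. Swanson (1997). An introduction to stochastic unit-root processes. *J. Econometrics* 80, 35–62.

Guo, S., D. Li and M. Li (2019). Strict stationarity testing and GLAD estimation of double autoregressive models. arXiv:1902.03773.

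Hallin, M., R. van den Akker and B. J. M. Werker (2011). A class of simple distribution-free rank-based unit root tests. *J. Econometrics* 163, 200–214.

Hata, G. and K. Yano (2023). Arcsine and Darling–Kac laws for piecewise linear random interval maps. *Stoch. Dyn.* 23.

Kesten, H. (1971). Solution to Advanced Problem 5716. *Amer. Math. Monthly* 78, 305–308.

Nishi, M. and E. Kurozumi (2022). Stochastic local and moderate departures from a unit root and its application to unit root testing. Discussion Paper 2022-02, Hitotsubashi University.

Palmowski, Z., H. Sariev and M. Savov (2023). Moments of exponential functionals of Lévy processes on a deterministic horizon: identities and explicit expressions. arXiv:2303.02977.

Port, S. C. (1963). An elementary probability approach to fluctuation theory. *J. Math. Anal. Appl.* 6, 109–151.

Prokhorov, Yu. V. (1956). Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl.* 1, 157–214.

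Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.* 2, 195–223.

Trapani, L. (2021a). Testing for strict stationarity in a random coefficient autoregressive model. *Econometric Reviews* 40, 220–256. arXiv:1901.01077.

Trapani, L. (2021b). A test for strict stationarity in a random coefficient autoregressive model of order 1. *Statist. Probab. Lett.* 177, 109164.

Wendel, J. G. (1960). Order statistics of partial sums. *Ann. Math. Statist.* 31, 1034–1044.
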